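# Simulating a quantum source from a full-rank one takes either no communication or a linear amount

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties share unlimited copies of a finite-dimensional source $\rho$ and want to produce $m$ copies of another source $\sigma$. We prove that if $\rho$ has full rank, there are only two possibilities. Either one copy of $\sigma$ can be approximated arbitrarily well by local operations alone, or $\Omega(m)$ qubits must be exchanged. In the second case the fidelity decays exponentially at all sufficiently small communication rates. If shared randomness is free, the same dichotomy holds for every $\rho$ of maximal correlation less than one, with the convex hull of the locally simulable states as the zero-cost set. Under these assumptions, every obstruction to non-interactive simulation therefore gives a linear lower bound on two-way quantum communication.

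## I. When does a source come for free?

Khanian and Winter [1] take a quantum source to be a bipartite state, and measure its information content by the communication needed to preserve its correlations. They determine this rate for every finite-dimensional source, and Kuroiwa [2] has since proved the strong converse. In their framework two sources are equivalent if channels acting on one side turn each into the other. As long as the other side stays passive, many copies behave like one: a conversion that fails on a single copy fails exponentially on many, because the fidelity of recovery is multiplicative [3].

We let the holder of the reference act too. The information content of $\sigma$ relative to $\rho$ is then the number of qubits per copy that the parties must exchange to make $\sigma$ out of $\rho$. The first question about this quantity is when it vanishes.

Special cases are well understood. If $\rho$ is uncorrelated, one is led to Wyner's common information [4] and to the entanglement of purification [5], and only uncorrelated targets are free. If $\rho$ is classical and $\sigma$ is a shared bit, one is led to the theorems of Gács and Körner [6] and of Ahlswede and Csiszár [7]. Witsenhausen [8] showed that the same criterion, the presence of a common part, decides whether a single shared bit can be made without communication. For pure states, sublinear communication is known to change conversion rates [9–11].

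Making one copy of $\sigma$ from many copies of $\rho$ without communication is called non-interactive simulation [12]. Its approximate version is decidable for classical sources [13,14]. For quantum sources, obstructions come from maximal correlations and from hypercontractivity [15–17]. These results do not by themselves control protocols that use $o(m)$ qubits for $m$ outputs. Such a protocol can create a growing number of perfect ebits and reuse them for all outputs. It can also condition on rare events, after which the supply is no longer i.i.d.

We show that none of this helps when $\rho$ has full rank: the sources of zero cost are exactly the non-interactively simulable ones. To our knowledge this is new for classical sources as well.

Sec. II defines the task. Sec. III states the result and its consequences. In Sec. IV we derive the converse from three lemmas, which are proved in Sec. V. Sec. VI lists what remains open.

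**Notation.** All systems are finite-dimensional, and the local spaces of $\rho$ are the supports of its marginals. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Relative entropy $D$ and mutual information $I$ are in nats. For vectors $v=(v_j)$ indexed by output positions, whose entries are numbers or Euclidean vectors, we put $\langle v,w\rangle=\operatorname{avg}_j v_j\cdot w_j$ and $|v|^2=\langle v,v\rangle$. The letter $C$ denotes constants that do not depend on the number of copies. For a distribution $\nu$, a subprobability measure $\mathsf P$ and an event $G$,
$$\nu(G)\ln\frac1{\mathsf P(G)}\le D(\nu\|\mathsf P)+\ln2. \tag{1}$$

## II. The simulation task

Alice and Bob share $(\rho^{AB})^{\otimes n}$, with $n$ as large as they wish. They apply local channels and exchange $q$ qubits in total, in both directions, according to a fixed schedule with any number of rounds. They end with a state $\tau$ on $A'^mB'^m$. The cost $Q(\sigma|\rho)$ is the infimum of $\limsup q/m$ over sequences of protocols with $F(\tau,\sigma^{\otimes m})\to1$. We write $Q_{\rm sr}(\sigma|\rho)$ if unlimited shared randomness is also available.

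Let $\mathcal S(\rho)$ be the closure of the set of states $(\mathcal E\otimes\mathcal F)(\rho^{\otimes n})$ on one copy of $A'B'$, over all $n$ and all local channels $\mathcal E,\mathcal F$.

If every transmitted qubit is replaced by a maximally mixed one, we obtain a protocol without communication. Four times the completely depolarizing qubit channel, minus the identity channel, is completely positive. The new output $\tau_0$ therefore satisfies
$$\tau\le4^q\tau_0. \tag{2}$$

Beigi's maximal correlation [15] is
$$\lambda(\rho)=\max|\operatorname{Tr}\rho\,(X^\dagger\otimes Y)|,$$
where $X,Y$ have mean zero, $\operatorname{Tr}\rho^AX^\dagger X\le1$ and $\operatorname{Tr}\rho^BY^\dagger Y\le1$. For complex $\theta$ put
$$\rho_\theta=\theta\rho+(1-\theta)\rho^A\otimes\rho^B.$$
With respect to the two inner products just used, the form $\operatorname{Tr}\rho_\theta(X^\dagger\otimes Y)$ has matrix $1\oplus\theta T$, where $\|T\|=\lambda=\lambda(\rho)$. Taking tensor powers gives
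$$|\operatorname{Tr}\rho_\theta^{\otimes n}(X\otimes Y)|\le\|X\|\|Y\|\qquad\text{if }|\theta|\lambda\le1, \tag{3}$$
$$|\operatorname{Tr}(\rho_\theta^{\otimes n}-\rho^{\otimes n})(X\otimes Y)|\le\|X\|\|Y\|\sup_{d\ge1}|\theta^d-1|\lambda^d. \tag{4}$$

If $\rho$ has full rank, we fix $s_0\in(0,1)$ with $\rho\ge s_0\,\rho^A\otimes\rho^B$. Then $\rho_\theta$ is a state for $0\le\theta\le1/(1-s_0)$, and Cauchy–Schwarz gives $\lambda\le1-s_0$.

## III. The sources of zero cost

**Theorem 1.** Let $\rho$ and $\sigma$ be finite-dimensional sources.

1. If $\rho$ has full rank, then $Q(\sigma|\rho)=0$ if and only if $\sigma\in\mathcal S(\rho)$.
2. If $\lambda(\rho)<1$, then $Q_{\rm sr}(\sigma|\rho)=0$ if and only if $\sigma\in\operatorname{conv}\mathcal S(\rho)$.

In either case, if $\sigma$ lies outside the stated set, there is $c>0$ such that for all large $m$ and all $n$, every protocol of the corresponding kind obeys
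$$F(\tau,\sigma^{\otimes m})\le2^qe^{-cm}.$$
In case 2, such a $\sigma$ requires $q=\Omega(m)$ even if only the average single-copy marginal of $\tau$ has to converge to $\sigma$.

**Remark 2.** The theorem also covers a finite supply. For full-rank $\rho$, the closure of the set of sources reachable at a positive rate with sublinear communication is $\mathcal S(\rho)$.

**Corollary 3.**

1. If $\rho$ has full rank and $\lambda(\sigma)>\lambda(\rho)$, then $Q(\sigma|\rho)>0$. In particular, consider Bell pairs mixed with white noise. Pairs of visibility $v'\in[0,1]$ have zero cost relative to pairs of visibility $v\in[0,1)$ exactly when $v'\le v$.
2. If $\lambda(\rho)<1$, every pure entangled $\sigma$ has $Q_{\rm sr}(\sigma|\rho)>0$.
3. Let $\lambda(\rho)<1$. Suppose local operations and shared randomness turn $\rho^{\otimes n}\otimes\chi$ into a state with marginals $\sigma$ and $\chi$, for some finite-dimensional bipartite catalyst $\chi$. Then $\sigma\in\operatorname{conv}\mathcal S(\rho)$.

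*Proof.* The quantity $\lambda$ is unchanged by tensor powers, does not increase under local channels, and equals the visibility for noisy Bell pairs [15]. It is also lower semicontinuous, and the visibility can be lowered locally. This gives the first claim. A pure state in $\operatorname{conv}\mathcal S(\rho)$ lies in $\mathcal S(\rho)$, while pure entangled states have $\lambda=1$. This gives the second. For the third, prepare $\chi$ with $O(1)$ qubits and use it $m$ times. Every output has marginal $\sigma$, so the last sentence of Theorem 1 applies. ∎

*Proof of Theorem 1 (achievability).* If $\sigma\in\mathcal S(\rho)$, make each of the $m$ copies locally, from its own block of the supply, with trace distance error $m^{-2}$. For a convex combination, use shared randomness to select a strategy independently for each copy. ∎

## IV. Converse

Fix informationally complete measurements $\{N_a\}$ on $A'$ and $\{N'_b\}$ on $B'$, and put $p_\sigma(a,b)=\operatorname{Tr}\sigma(N_a\otimes N'_b)$. When the outputs are measured, $\xi_j^a$ and $\eta_j^b$ denote the indicators of the outcomes $a$ and $b$ at position $j$. Thus $|\xi|=|\eta|=1$. For a real function $h(a,b)$ let
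$$\bar h=\operatorname{avg}_j\sum_{a,b}h(a,b)\xi_j^a\eta_j^b,\qquad h^*=\max_{\tau\in\mathcal S(\rho)}\sum_{a,b}h(a,b)p_\tau(a,b).$$

From now on all objects depend on $m$, which runs through an infinite set of integers. By (2), the converse reduces to a statement about rare events in protocols without communication.

**Proposition 4.** Let $\rho$ have full rank. Let $\mathsf P$ be the law of $(\xi,\eta)$ for some local channels with $m$ outputs, applied to any number of copies of $\rho$.

(i) If $D(\nu\|\mathsf P)+D(\nu\|p_\sigma^{\otimes m})=o(m)$ for some distributions $\nu$, then $\sigma\in\mathcal S(\rho)$.

(ii) If $\mathsf P\{\bar h\ge t\}\ge e^{-o(m)}$, then $t\le h^*$.

We shall probe Alice's operation with product states. Fix a finite ensemble $\{P(x),\alpha_x\}$ with $P>0$ and average $\rho^A$, whose states span the Hermitian operators on $A$. Let $\mathsf N_\gamma$ be the channel that keeps a letter with probability $\gamma$ and otherwise redraws it from $P$. Draw $x$ from $P$, obtain $y$ from $x$ through $\mathsf N_{1/2}$, and obtain $z$ from $y$ through $\mathsf N_\gamma$. The small constant $\gamma>0$ is fixed in Sec. V C. Put
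$$\alpha[y]=\mathbb E[\alpha_x|y],\qquad\alpha[z]=\mathbb E[\alpha_x|z],$$
with tensor products for strings. Bob's letters $y',z'$ and states $\beta[\cdot]$ are defined in the same way.

By a *string* we mean a sequence of i.i.d. letters from a fixed finite alphabet. The law of a letter may depend on $m$, provided that its nonzero probabilities stay bounded away from zero.

Given a scale $k=k(m)\to\infty$, a sequence of nonnegative numbers is *negligible* if, for every $C$, it is eventually below $e^{-Ck}$. It is *substantial* if it is at least $e^{-O(k)}$. A sequence that is not negligible has a substantial subsequence.

**Definition 5.** A *kernel* assigns to each string $z$ a subprobability measure $\kappa(\cdot|z)$ on real vectors $\xi$ with uniformly bounded entries. It is *smooth* if $\kappa(\cdot|z)=\mathbb E[\kappa_0(\cdot|x)|z]$ for another kernel $\kappa_0$, where $x$ is obtained from $z$ by a memoryless channel with all transition probabilities bounded away from zero.

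A *field* is a function $w(z)=(w_j(z))_j$ with uniformly bounded real entries. It is *sharp* if there is a smooth kernel of substantial average mass such that, for every $\delta>0$,
$$\mathbb E_z\sup_{|v|\le1}\kappa\bigl\{|\langle\xi-w(z),v\rangle|>\delta\bigm|z\bigr\}\quad\text{is negligible.}$$
We say that $\kappa$ *witnesses* $w$.

A completely positive, trace non-increasing map $\mathcal E$ from copies of $A$ to copies of $A'$ is *sharp* if, for each $a$, the law of $\xi^a$ in $\mathcal E(\alpha[z])$ witnesses a sharp field $\mu^a(z)$. The same definition applies to Bob.

**Lemma 6.**

1. Constant fields are sharp. The entrywise product of two sharp fields is sharp, and is witnessed by the entrywise product of independent samples from their kernels.
2. If $(u,z)$ is a string of pairs and $w(z)$ is sharp, then $\mathbb E[w(z)|u]$ is a sharp field of $u$.
3. If $w$ is sharp and $\delta>0$, then $\operatorname{avg}_jw_j(z)$ is within $\delta$ of its mean outside an event of negligible probability.

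**Lemma 7.** Assume the hypothesis of Proposition 4 (i) or (ii). Let $0<s<s_0$ and $\theta_s=1/(1-s)$. Then there are an even scale $k\to\infty$, sharp maps $\mathcal E,\mathcal F$ with $m-o(m)$ outputs, and a distribution $\nu'$ on their outcomes, with the following properties.

Let $\mathsf M_\theta$ be the outcome measure of $\mathcal E\otimes\mathcal F$ on copies of $\rho_\theta$. Then
$$D(\nu'\|\mathsf M_{\theta_s})=O(k).$$
In case (i), the single-position marginals satisfy $\operatorname{avg}_j\|\nu'_j-p_\sigma\|_1\le C\sqrt s+o(1)$, with $C$ independent of $s$. In case (ii), $\mathbb E_{\nu'}\bar h\ge t-o(1)$.

**Lemma 8.** If $\mathcal E$ is sharp, with fields $\mu^a$, there are channels $\mathcal E_j$ from its input to a single copy of $A'$ such that, for every $a$,
$$\operatorname{avg}_j\mathbb E_z\bigl|\operatorname{Tr}N_a\mathcal E_j(\alpha[z])-\mu_j^a(z)\bigr|^2\to0.$$

Lemma 7 isolates a successful part of the strategy whose outputs depend on the input in a definite way. Lemma 8 says that this part acts on a typical output like a trace-preserving channel. Sharpness refers only to product inputs, so it directly controls only a weakly correlated, separable supply. We reach the actual supply by analytic continuation in $\theta$.

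For that we use the two-constants theorem [18]. Suppose that polynomials $f_m$ satisfy $|f_m|\le C^k$ on the disc $|\theta|\le R$, and that $\limsup|f_m|^{1/k}\le L$ at every point of $[0,\theta_1]$. Then, for $\theta_1<\theta<R$,
$$\limsup|f_m(\theta)|^{1/k}\le L^\varpi C^{1-\varpi}. \tag{5}$$
Here $\varpi>0$ is the harmonic measure of the segment in the slit disc, seen from $\theta$. It tends to $1$ as $\theta_1\uparrow\theta$. The inequality follows from the subharmonicity of $\ln|f_m|$ and Fatou's lemma.

*Proof of Proposition 4.* Apply Lemma 7, and then Lemma 8 to both parties. Call the fields $\mu^a,\mu'^b$ and the channels $\mathcal E_j,\mathcal F_j$. With $n$ now the number of inputs of these maps, put $\tau_j(\theta)=(\mathcal E_j\otimes\mathcal F_j)(\rho_\theta^{\otimes n})$.

Fix $a,b$, and let $c_j$ be the sign of $\nu'_j(a,b)-p_{\tau_j(\theta_s)}(a,b)$. Define
$$X=\operatorname{avg}_jc_j\xi_j^a\eta_j^b,\qquad g(\theta)=\operatorname{avg}_jc_j\,p_{\tau_j(\theta)}(a,b),\qquad f_m(\theta)=\int(X-g(\theta))^k\,d\mathsf M_\theta.$$
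Both $g$ and $f_m$ are polynomials in $\theta$. On the disc $|\theta|\le1/(1-s_0)$ we have $|g|\le1$ by (3). There $(X-g)^k$ is a linear combination, with total coefficient weight at most $2^k$, of products of a function of $\xi$ and a function of $\eta$, both bounded by $1$. So (3) gives $|f_m|\le2^k$ on the disc.

The operator $\rho-\rho^A\otimes\rho^B$ has vanishing partial traces. It is therefore a linear combination of the operators $(\alpha[z]-\rho^A)\otimes(\beta[z']-\rho^B)$. Hence, for $\theta$ in a small interval $[0,\theta_1]$,
$$\rho_\theta=\sum_{z,z'}P_\theta(z,z')\,\alpha[z]\otimes\beta[z'],$$
where $P_\theta$ is a strictly positive coupling of the laws of $z$ and $z'$.

For such $\theta$, the measure $\mathsf M_\theta$ is the average of the product of Alice's and Bob's kernels. By Lemma 6, outside a set of negligible mass, $X$ is within any fixed $\delta$ of
$$\mathbb E\operatorname{avg}_jc_j\,\mu_j^a(z)\,\mu_j'^{\,b}(z').$$
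By Lemma 8 this number is $g(\theta)+o(1)$. Thus $|f_m(\theta)|^{1/k}\to0$ on $[0,\theta_1]$.

By (5), $|f_m(\theta_s)|^{1/k}\to0$. The measure $\mathsf M_{\theta_s}$ is positive and $k$ is even. Markov's inequality therefore shows that $\mathsf M_{\theta_s}\{|X-g(\theta_s)|>\delta\}$ is negligible. By (1), this event has $\nu'$-probability $o(1)$. So $\mathbb E_{\nu'}X-g(\theta_s)\to0$. By the choice of the signs, and summing over $a,b$,
$$\operatorname{avg}_j\|\nu'_j-p_{\tau_j(\theta_s)}\|_1\to0.$$

By (4), $\tau_j(\theta_s)$ differs from $\tau_j(1)\in\mathcal S(\rho)$ by an amount that tends to zero with $s$, uniformly in $m$ and $j$. Now use the last two assertions of Lemma 7, and let first $m\to\infty$ and then $s\to0$. Since $\mathcal S(\rho)$ is closed and $\tau\mapsto p_\tau$ is injective, both claims follow. ∎

*Proof of Theorem 1 (converse).* Suppose that the fidelity bound fails in case 1 for every $c>0$. By (2), protocols without communication reach fidelity $e^{-o(m)}$ along a sequence of $m$. The same holds after measurement. For $\nu$ proportional to $(\mathsf P\,p_\sigma^{\otimes m})^{1/2}$,
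$$D(\nu\|\mathsf P)+D(\nu\|p_\sigma^{\otimes m})=-2\ln F(\mathsf P,p_\sigma^{\otimes m})=o(m).$$
Proposition 4 (i) gives $\sigma\in\mathcal S(\rho)$.

For case 2, we first extend Proposition 4 (ii) to all $\rho$ with $\lambda<1$. Normalize $|h|\le1$, and suppose that $\mathsf P\{\bar h\ge t\}\ge e^{-k_0}$ with $t>h^*$ and $k_0=o(m)$. Choose integers $k\to\infty$ with $k_0=o(k)$ and $k=o(m)$. Let $f_m(\theta)$ be the expectation of $(2+\bar h)^k$ when the supply is $\rho_\theta$. By (3), $|f_m|\le C^k$ on a disc of radius greater than $1$.

For $0\le\theta<1$, the state $\rho_\theta$ has full rank and can be made locally from $\rho$. By Proposition 4 (ii), the probability that $\bar h$ exceeds any fixed $t'>h^*$ with this supply decays exponentially in $m$. So $\limsup f_m(\theta)^{1/k}\le2+h^*$. Letting $\theta_1\uparrow1$ in (5) gives the same bound at $\theta=1$. This contradicts $f_m(1)\ge e^{-k_0}(2+t)^k$.

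Now let $\sigma\notin\operatorname{conv}\mathcal S(\rho)$. Choose $h$ and $t$ with $h^*<t<\sum h\,p_\sigma$. We have shown that $\mathsf P\{\bar h\ge t\}\le e^{-c'm}$ for some $c'>0$, all large $m$ and all local channels. This bound survives averaging over shared randomness. By (2), communication raises it to at most $4^qe^{-c'm}$.

Under $\sigma^{\otimes m}$ the complementary event has exponentially small probability, which gives the fidelity bound. If only the average marginal converges to $\sigma$, then $\mathbb E\bar h\to\sum h\,p_\sigma$. The probability of $\{\bar h\ge t\}$ is then bounded below, so $q=\Omega(m)$. ∎

## V. Proofs of the lemmas

We need reverse hypercontractivity [19] in the following form. Let $(x_i,y_i)$ be independent pairs. Suppose that the law of each pair is supported on a product set and gives every point of that set probability at least $p_0>0$. Then there is $C=C(p_0)\ge1$ such that
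$$\mathbb Ef(x)g(y)\ge(\mathbb Ef\;\mathbb Eg)^C \tag{6}$$
for all $[0,1]$-valued functions $f,g$.

We include the usual entropic proof (cf. [20]). Consider one pair, with law $P$ and marginals $P_1,P_2$. Given other marginals $P_1',P_2'$, put $d=\|P_1'-P_1\|_1+\|P_2'-P_2\|_1$. If $d\le p_0$, then
$$P+(P_1'-P_1)\otimes P_2+P_1\otimes(P_2'-P_2)$$
is a coupling of them whose relative entropy to $P$ is at most $d^2/p_0$. Otherwise, any coupling has relative entropy at most $\ln(1/p_0)$. In both cases Pinsker's inequality bounds this by $C[D(P_1'\|P_1)+D(P_2'\|P_2)]$.

Coupling letter by letter and using the chain rule extends this bound to sequences. Apply it to the two marginal laws reweighted by $f$ and by $g$. Their relative entropies are at most $-\ln\mathbb Ef$ and $-\ln\mathbb Eg$. The means of $\ln f$ and $\ln g$ under them are at least $\ln\mathbb Ef$ and $\ln\mathbb Eg$. The Gibbs variational principle gives (6).

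### A. Proof of Lemma 6

A point mass witnesses a constant field. Let $\kappa,\kappa'$ witness $w,w'$. Their product is smooth. Its mass is substantial, by (6) applied to the two hidden strings $x,x'$. Sharpness of $ww'$ follows from
$$\langle\xi\xi'-ww',v\rangle=\langle\xi-w,\xi'v\rangle+\langle\xi'-w',wv\rangle,$$
where for the first term we condition on $\xi'$.

For the other two claims, fix $\delta>0$ and an arbitrary $C_0>0$, and put $\epsilon=e^{-C_0k}$. The kernel $\kappa(\cdot|u)=\mathbb E[\kappa(\cdot|z)|u]$ is smooth. Let $M(u)$ be its mass, and let $e(u)$ be the conditional mean of the supremum in Definition 5.

Suppose that $M(u)\ge\epsilon$, and that for some $t$ and $|v|\le1$ both events
$$\{\langle w(z),v\rangle\ge t+3\delta\},\qquad\{\langle w(z),v\rangle\le t\}$$
have conditional probability at least $\epsilon$. Let $G=\{\langle\xi,v\rangle\ge t+2\delta\}$. Applying (6) twice to $(z,x)$ given $u$, we find
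$$\kappa(G|u)\ge\epsilon^{2C}-e(u),\qquad e(u)\ge\bigl(\epsilon\,\kappa(G|u)\bigr)^C.$$
Thus $e(u)\ge\epsilon^{C'}$. Such $u$ have negligible probability, by Markov's inequality.

Consider any other $u$ with $M(u)\ge\epsilon$. Each $\langle w(z),v\rangle$ is within $3\delta$ of its median, outside conditional probability $2\epsilon$. For large $m$ it is then within $4\delta$ of its conditional mean. Hence
$$\kappa\bigl\{|\langle\xi-\mathbb E[w|u],v\rangle|>5\delta\bigm|u\bigr\}\le2\epsilon+e(u).$$
This bound is trivial when $M(u)<\epsilon$. Since $C_0$ is arbitrary, claim 2 follows. Claim 3 is the concentration just proved, with $u$ trivial and $v=(1,\dots,1)$. ∎

### B. Proof of Lemma 7

We reveal a small random part of the supply, as in pinning arguments [21]. We then cluster the outcomes by an energy increment argument of the kind used in regularity lemmas [22,23]. The main point is Step 3: a cluster that is concentrated given the revealed part is also concentrated given a noisy view of the whole input.

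In case (ii), let $\nu$ be $\mathsf P$ conditioned on $\{\bar h\ge t\}$. In both cases choose an even $k_0=o(m)$, with $k_0\ge\ln m$, that bounds $D(\nu\|\mathsf P)$. In case (i) let it also bound $D(\nu\|p_\sigma^{\otimes m})$.

**Step 1: Pins.** Since $\rho=s\,\rho^A\otimes\rho^B+(1-s)\rho_{\theta_s}$, the supply can be prepared as follows. Each site is *pinned* independently with probability $s$. A pinned site receives independent letters $y_i,y'_i$ and the state $\alpha[y_i]\otimes\beta[y'_i]$. The other sites receive $\rho_{\theta_s}$.

Let $\Pi$ record the pinned sites and their letters. Let $\pi$ be Alice's part of it, that is, the pinned sites and her letters. Extend $\mathsf P$ to the joint law of $(\Pi,\xi,\eta)$, and put $\mathsf P'=\nu(\xi,\eta)\,\mathsf P(\Pi|\xi,\eta)$. Then $D(\mathsf P'\|\mathsf P)\le k_0$.

The pins carry little information about the outcomes. They can be obtained from pins $\Pi_0$ of density $s_0$ by retaining each site with probability $s/s_0$. By Shearer's inequality, this reduces relative entropy to a product law by the factor $s/s_0$. Therefore
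$$I_{\mathsf P'}(\Pi:\xi\eta)\le\frac s{s_0}\,\mathbb E_\nu D\bigl(\mathsf P_{\Pi_0|\xi\eta}\big\|\mathsf P_{\Pi_0}\bigr)\le\frac s{s_0}\,\mathbb E_\nu\ln\frac1{\mathsf P(\xi,\eta)}\le Csm. \tag{7}$$

**Step 2: Cells.** Let $\epsilon\to0$, with $1/\epsilon$ an integer, and put $L=\epsilon^{-2}$ and $k_l=k_0\epsilon^{-l}$. Let $\epsilon$ decrease so slowly that $k_L=o(\epsilon^4m)$.

For each $\pi$ we build nested lists $\mathcal L_0\subset\dots\subset\mathcal L_L$ of vectors, starting from $\{0\}$. Put
$$r_c(\xi)=2\langle\xi,c\rangle-|c|^2,\qquad R_l=\max_{c\in\mathcal L_l}r_c\in[0,1].$$
We require that every set $G$ with $\mathsf P(G|\pi)\ge e^{-k_l}$ satisfy
$$\mathbb E[R_l|G,\pi]\ge\bigl|\mathbb E[\xi|G,\pi]\bigr|^2-\epsilon. \tag{8}$$
If $G$ violates this, adding its mean to the list raises $\mathbb E[R_l|\pi]$ by at least $\epsilon e^{-k_l}$. So (8) can be achieved with $|\mathcal L_l|\le1+e^{k_l}/\epsilon=e^{O(k_l)}$. Do the same for Bob.

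Most outputs must remain quantum, so we estimate the scores $r_c$ from a sample. Include each position in a set $J$ with probability $\epsilon$, and put
$$\hat r_c=\frac2{\epsilon m}\sum_{j\in J}\xi_j\cdot c_j-|c|^2,\qquad\hat R_l=\max_{c\in\mathcal L_l}\hat r_c.$$
Call $\xi$ *accurate* if $|\hat r_c-r_c|\le\epsilon$ for all $c\in\mathcal L_L$. By Hoeffding's inequality, each estimate fails with probability at most $2e^{-\epsilon^4m/2}$. We can therefore fix $J$, of size $O(\epsilon m)$, such that inaccuracy on either side has $\mathsf P$-probability at most $e^{-\epsilon^4m/3}$. By (1), its $\mathsf P'$-probability is $o(1)$.

Call $\xi$ *stable* at level $l$ if $\hat R_{l+1}\le\hat R_l+\epsilon$. An accurate $\xi$ is unstable at no more than $2/\epsilon$ levels. So there is a level $l<L$ at which both $\xi$ and $\eta$ are stable with $\mathsf P'$-probability $1-o(1)$. Fix this level and set $k=k_l$.

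Assign to each stable $\xi$ a maximizer $c(\xi)\in\mathcal L_l$ of $\hat r_c$, breaking ties in a fixed order. This divides the stable outcomes into $e^{O(k)}$ *cells*. Membership in a cell depends only on $\pi$ and the outcomes in $J$.

Accurate points in the cell of $c$ satisfy $R_{l+1}\le r_c+3\epsilon$. By (8), any set of such points with probability at least $e^{-k_{l+1}}$ has its mean within $2\sqrt\epsilon$ of $c$. Apply this to half-spaces, and note that $k_{l+1}=k/\epsilon$. For every fixed $\delta>0$, we get that
$$\mathbb E_\pi\sup_{|v|\le1}\mathsf P\bigl\{\xi\text{ stable},\ |\langle\xi-c(\xi),v\rangle|>\delta\bigm|\pi\bigr\}\quad\text{is negligible.} \tag{9}$$

**Step 3: The cells are sharp.** Realize Alice's experiment by drawing $y$ on all sites and feeding her the state $\alpha[y]$. Let $o=(\pi,z)$, where $z$ is obtained from $y$ through $\mathsf N_\gamma$ on the unpinned sites. For a cell $K$ put $\mu_K(o)=\mathbb E[\xi|\xi\in K,o]$. We claim that for every $\delta>0$,
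$$\mathbb E_o\max_K\sup_{|v|\le1}\mathsf P\bigl\{\xi\in K,\ |\langle\xi-\mu_K(o),v\rangle|>\delta\bigm|o\bigr\}\quad\text{is negligible.} \tag{10}$$

Suppose not, and pass to a subsequence. There are then $K(o)$ and $v(o)$ such that
$$p_+(o)=\mathsf P\{\xi\in K,\ \langle\xi-\mu_K,v\rangle>\delta\mid o\}$$
has substantial mean. Since $\mu_K$ is the conditional mean, the event $\{\xi\in K,\ \langle\xi-\mu_K,v\rangle\le0\}$ has conditional probability at least $\delta p_+/2$.

Draw $\xi,\xi'$ independently given $y$, and put $\Delta=\xi-\xi'$. They are generated from hidden strings $x,x'$ whose letters, given $o$, have a strictly positive joint law. By (6) and Jensen's inequality, the event
$$G=\{\xi,\xi'\text{ lie in the same cell and }\langle\Delta,v(o)\rangle\ge\delta\}$$
has substantial probability.

Put $\zeta=(y,\xi,\xi')$ and $g(\zeta)=\mathsf P(G|\zeta)$. Consider the Hilbert space valued function
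$$U(y)=\mathbb E\bigl[g(\zeta)\,\Delta^{\otimes k}\bigm|y\bigr].$$
Its $L^2$ norm is at most $2^k$. As $k$ is even,
$$\|\mathbb E[U|o]\|_2\ge\mathbb E\,g\,\langle\Delta,v(o)\rangle^k\ge\delta^k\,\mathbb Eg^2,$$
which is substantial.

Next define a string $\tilde o$ from $\pi$ alone. Pass each pinned letter through $\mathsf N_{1/2}$, and fill the other sites with fresh letters. Let $U=\sum_dU_d$ be the orthogonal (Efron–Stein) decomposition by degree. On a centred function of one letter, conditioning on $o$ multiplies the squared norm by $t_1=s+(1-s)\gamma^2$. Conditioning on $\tilde o$ multiplies it by $t_0=s^2/4$. Thus
$$\|\mathbb E[U|o]\|_2^2=\sum_dt_1^d\|U_d\|_2^2,\qquad\|\mathbb E[U|\tilde o]\|_2^2=\sum_dt_0^d\|U_d\|_2^2.$$
Write $t_1=t_0^\vartheta$ with $0<\vartheta<1$. Hölder's inequality gives
$$\|\mathbb E[U|o]\|_2\le\|\mathbb E[U|\tilde o]\|_2^{\vartheta}\,\|U\|_2^{1-\vartheta}.$$
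So $\|\mathbb E[U|\tilde o]\|_2^2\ge e^{-Ck}$.

Let $\tilde\zeta$ be a conditionally independent copy of $\zeta$ given $\tilde o$. The last bound reads
$$\mathbb E\,g(\zeta)g(\tilde\zeta)\langle\Delta,\tilde\Delta\rangle^k\ge e^{-Ck}.$$
Pairs with $|\langle\Delta,\tilde\Delta\rangle|<\delta':=e^{-C}/2$ contribute at most $2^{-k}e^{-Ck}$. We discard them and fix the best value $\tilde v(\tilde o)$ of $\tilde\Delta$ for each $\tilde o$. Put
$$G'=\{|\langle\Delta,\tilde v(\tilde o)\rangle|\ge\delta'\},\qquad g'(\zeta)=\mathsf P(G'|\zeta).$$
Since $|\langle\Delta,\tilde\Delta\rangle|\le4$, the mean $\mathbb Egg'$ is substantial.

Given $\zeta$, the pairs $(o_i,\tilde o_i)$ are independent and satisfy the hypothesis of (6). Hence $\mathsf P(G\cap G')\ge\mathbb E(gg')^C$ is substantial.

On $G\cap G'$ we have $c(\xi)=c(\xi')$. So one of $\xi,\xi'$ deviates from this centre by at least $\delta'/2$ when tested against $\tilde v$. But $|\tilde v|\le2$, and $\tilde o$ is independent of $(\xi,\xi')$ given $\pi$. This contradicts (9) and proves (10). The same holds for Bob.

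**Step 4: Selection.** Let $W=(\Pi,K,K')$, where $K,K'$ are the cells of $\xi,\eta$, with an extra symbol for unstable outcomes. Let $\nu_W$ be the law of $(\xi,\eta)$ given $W$ under $\mathsf P'$. The chain rule gives
$$\mathbb E_{\mathsf P'}D\bigl(\nu_W\big\|\mathsf P(\cdot|\Pi)\bigr)=O(k).$$
In case (i), together with (7), it also gives
$$\mathbb E_{\mathsf P'}D(\nu_W\|p_\sigma^{\otimes m})\le Csm+O(k).$$

By a diagonal argument, the quantity in (10) is at most $e^{-2C_mk}$ for some $\delta_m\to0$ and $C_m\to\infty$. Its conditional mean given the pins exceeds $e^{-C_mk}$ only with negligible $\mathsf P$-probability. By (1), this happens with $\mathsf P'$-probability $o(1)$.

Markov's inequality now provides a value of $W$ that avoids this exception for both parties, has two genuine cells, and obeys the relative entropy bounds up to a factor $4$.

Let $\mathcal E$ insert the pinned states, apply Alice's channel, measure the outputs in $J$, and retain the other outputs only if the result lies in $K$. Define $\mathcal F$ likewise. Let $\nu'$ be the marginal of $\nu_W$ outside $J$.

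Data processing gives $D(\nu'\|\mathsf M_{\theta_s})=O(k)$. In particular, both maps succeed with substantial probability. Their kernels are smooth by the definition of $\alpha[z]$ and $\beta[z']$, so (10) shows that they are sharp.

In case (i), the bound on the marginals follows from Pinsker's inequality and the superadditivity of relative entropy with respect to a product law. In case (ii), $\nu_W$ is supported on $\{\bar h\ge t\}$, and $|J|=o(m)$. ∎

### C. Proof of Lemma 8

We show that postselection is invisible to the algebra generated by sharp fields. On that algebra $\mathcal E$ then behaves like a trace-preserving map.

For a single letter $z$, put
$$M_z=P(z)(\rho^A)^{-1/2}\alpha[z](\rho^A)^{-1/2}=P(z)\bigl(1+\tfrac\gamma2H_z\bigr).$$
The $H_z$ do not depend on $\gamma$, and $\sum_zP(z)H_z=0$. So $\{M_z\}$ is a measurement.

Write $\varrho=(\rho^A)^{\otimes n}$ and $X^{(t)}=\varrho^{it}X\varrho^{-it}$, with the same notation on one site. Fix an informationally complete measurement $\{L_e\}$ on $A$, and expand $H_z^{(t)}$ in the $L_e$ by a fixed linear rule. The coefficients are bounded in $t$. For sufficiently small $\gamma$ we therefore have
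$$M_z^{(t)}=\sum_eP_t(z|e)L_e,\qquad P_t(z|e)\ge P(z)/2, \tag{11}$$
for all $t$, with classical channels $P_t$. This is how $\gamma$ is chosen.

On $n$ sites put $\Phi(w)=\sum_zw(z)M_z$ and $\Phi^*(X)(z)=\operatorname{Tr}\alpha[z]X$. Then
$$\operatorname{Tr}\varrho^{1/2}X\varrho^{1/2}\Phi(w)=\mathbb E\,w\,\Phi^*(X),\qquad\mathbb E|\Phi^*(X)|^2\le\operatorname{Tr}\varrho X^\dagger X. \tag{12}$$

Fix a free ultrafilter on the values of $m$, and let $\lim$ refer to it. An *operator field* is a uniformly bounded sequence, indexed by $m$, of families $X=(X_j)$ of operators on $A^n$. For $Y$ on $A'$, let $Y_{[j]}$ denote $Y$ acting at position $j$, and define
$$\varphi(X)=\lim\operatorname{avg}_j\operatorname{Tr}\varrho X_j,\qquad\omega(Y,X)=\lim\operatorname{avg}_j\frac{\operatorname{Tr}\varrho^{1/2}\mathcal E^\dagger(Y_{[j]})\varrho^{1/2}X_j}{\operatorname{Tr}\mathcal E(\varrho)}.$$
Give classical fields the Hilbert norm $(\lim\mathbb E|w|^2)^{1/2}$. Let $\mathcal T$ be the closed complex span of the sharp fields of $z$.

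**Step 1: Products.** Let $w^1,\dots,w^r$ be sharp, and let $t_1,\dots,t_r$ be real numbers, which may depend on $m$. For $X=\Phi(w^1)^{(t_1)}\cdots\Phi(w^r)^{(t_r)}$ we claim that
$$\omega(1,X)=\varphi(X),\qquad\Phi^*(X)\in\mathcal T. \tag{13}$$

Consider $r$-linear maps $\Lambda$ from functions of one letter to operators on $A$. Following the theory of completely bounded multilinear maps [24], call $\Lambda$ *factorable* if
$$\Lambda(f_1,\dots,f_r)=V_0\pi_1(f_1)V_1\cdots\pi_r(f_r)V_r,$$
with contractions $V_l$ and $*$-representations $\pi_l$.

Direct sums show that the factorable maps form a convex set. Tensor products show that they satisfy
$$\|\Lambda^{\otimes n}(f_1,\dots,f_r)\|\le\prod_l\|f_l\|_\infty$$
for arbitrary functions $f_l$ of $n$ letters. By Naimark dilation, operator products of $r$ measurement maps are factorable. So are the maps given by one joint measurement of $r$ letters.

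Let $\Lambda_\emptyset=\prod_l\mathbb Ef_l$. Let $\mathcal V$ be the space of maps that vanish whenever at most one argument is nonconstant. We show that $\Lambda_\emptyset+\Xi$ is factorable for all small $\Xi\in\mathcal V$. By convexity it suffices to treat
$$\Xi=Z\prod_l\mathbb E[\phi_lf_l],\qquad\|Z\|\le1,$$
where each $\phi_l$ is either $1$ or a real centred unit vector of $L^2(P)$, and at least two are centred.

At the first centred index use the row $(\mathbb Ef_l,\mathbb E\phi_lf_l)$. At the last use the corresponding column. In between use $\operatorname{diag}(\mathbb Ef_l,\mathbb E\phi_lf_l)$, and outside use the scalar $\mathbb Ef_l$. Each factor is a representation between two contractions; for the row and the column this uses $\phi_l\perp1$. Inserting $\operatorname{diag}(1,Z)$ gives the required factorization.

Now let $\Lambda_1=\prod_l\Phi(f_l)^{(t_l)}$ on one site. Let $\Lambda_0$ be the joint measurement that measures $\{L_e\}$ and applies the channels $P_{t_l}$ of (11) independently. Then $\Lambda_1-\Lambda_0\in\mathcal V$. By (11), each of the two maps is a convex combination of $\Lambda_\emptyset$, with weight $2^{-r}$, and a factorable map.

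Write $\Lambda_1-\Lambda_0=\Xi_1+i\Xi_2$, where $\Xi_1,\Xi_2\in\mathcal V$ take Hermitian values on real functions. The maps
$$\Lambda(u_1,u_2)=\Lambda_0+u_1\Xi_1+u_2\Xi_2$$
are factorable on a convex neighbourhood in $\mathbb C^2$ of the segment from $(0,0)$ to $(1,i)$. This neighbourhood is independent of $m$. On it,
$$X_j(u_1,u_2)=\Lambda(u_1,u_2)^{\otimes n}(w_j^1,\dots,w_j^r)$$
is holomorphic and uniformly bounded, and $X(1,i)=X$.

For small real $(u_1,u_2)$, the map $\Lambda(u_1,u_2)$ is a joint measurement with uniformly positive effects. On $\varrho$, its outcomes form a string $(z^1,\dots,z^r)$ whose components each have the law of $z$. By Lemma 6, $\prod_lw^l(z^l)$ is sharp. So is its conditional expectation $\Phi^*(X(u_1,u_2))$.

Also by Lemma 6, the average of $\prod_lw^l_j(z^l)$ over $j$ is concentrated. The state defining $\omega(1,\cdot)$ is at most $\varrho/\operatorname{Tr}\mathcal E(\varrho)\le e^{O(k)}\varrho$. Hence it gives this average the same limiting mean as $\varrho$ does.

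Thus both assertions of (13) hold for $X(u_1,u_2)$ at small real points. Ultrafilter limits of uniformly bounded holomorphic functions are holomorphic. Apply the identity theorem to $\omega(1,X(u_1,u_2))-\varphi(X(u_1,u_2))$, and to the inner product of $\Phi^*(X(u_1,u_2))$ with any vector orthogonal to $\mathcal T$. This proves (13).

**Step 2: The limit algebra.** Let $\mathfrak A$ be the unital $C^*$-algebra of operator fields generated by
$$\int g(t)\,\Phi(w)^{(t)}dt,\qquad g\in L^1(\mathbb R),\quad w\text{ sharp}.$$
The times in Step 1 could depend on $m$, so the limits there are uniform in the times. Hence (13) extends to $\mathfrak A$, and to products of its elements with the fields $\Phi(w)$.

The flow $X\mapsto X^{(t)}$ is pointwise norm-continuous on $\mathfrak A$. The state $\varphi$ satisfies the KMS condition for it, since the state at each $m$ does. The GNS space $\mathcal H$ is the closure of the vectors $X\varrho^{1/2}$, $X\in\mathfrak A$, in the limiting averaged Hilbert–Schmidt norm. Using entire elements of the flow, it is equally the closure of the vectors $\varrho^{1/2}X$.

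We use the standard commutation theorem for KMS states [25, Theorems 2.5.14 and 5.3.10]. It says here that the operators on $\mathcal H$ commuting with all right multiplications by $\mathfrak A$ form the strong closure of the left multiplications.

Define $\Gamma(Y)$ on $\mathcal H$ by
$$\bigl(\varrho^{1/2}X,\ \Gamma(Y)\,\varrho^{1/2}X'\bigr)=\omega(Y,X'X^\dagger).$$
These forms are completely positive in $Y$. By (13), the form for $Y=1$ is the inner product of $\mathcal H$. So $\Gamma$ is a well-defined unital completely positive map. Its values commute with right multiplications, and therefore lie in the strong closure of $\mathfrak A$.

Apply the Kaplansky density theorem to the Choi matrix of $\Gamma$. It yields a bounded net of completely positive maps $\Gamma_\iota$, with values in $\mathfrak A$, that converges strongly to $\Gamma$. To make them unital, put $Z_\iota=\max(1,\Gamma_\iota(1))^{-1/2}$ and replace $\Gamma_\iota(Y)$ by
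$$Z_\iota\Gamma_\iota(Y)Z_\iota+\frac{\operatorname{Tr}Y}{\dim A'}\bigl(1-Z_\iota\Gamma_\iota(1)Z_\iota\bigr).$$
This does not change the limit. Each $\Gamma_\iota$ now consists of the adjoints of channels $\mathcal E_j$, one for every $m$ and $j$.

**Step 3: Identification.** By (12) and (13), $\Phi^*(\Gamma_\iota(N_a))$ converges in norm to an element $\tilde\mu^a\in\mathcal T$.

Let $w$ be sharp. On one site, $f\mapsto\Phi(f)^{(t)}$ fixes $1$. It maps centred functions to centred operators, with $L^2$ norm at most $1/2$ by (11). Decomposing by degree gives
$$\|(\Phi(w_j)^{(t)}-\Phi(w_j))\varrho^{1/2}\|_2\le C|t|\sup_{d\ge1}d\,2^{1-d}.$$
So $\Phi(w)$ is approximated in this norm by Hermitian elements of $\mathfrak A$. By Cauchy–Schwarz and (13), $\omega(N_a,\cdot)$ is continuous along this approximation. Consequently
$$\lim\mathbb E\langle\tilde\mu^a,w\rangle=\omega(N_a,\Phi(w)).$$

By (12), the right side is the limiting mean of $\langle\xi^a,w(z)\rangle$ under the normalized kernel of $\mathcal E$. By sharpness we may replace $\xi^a$ with $\mu^a(z)$. By Lemma 6 we may then replace $\langle\mu^a(z),w(z)\rangle$ with its mean under the original law of $z$. Both steps are allowed because the exceptional mass is negligible and the normalization is substantial.

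Thus $\tilde\mu^a-\mu^a$ is orthogonal to $\mathcal T$. It also belongs to $\mathcal T$, so it is zero. The infimum over channels of the error in Lemma 8, summed over $a$, therefore tends to zero along the ultrafilter. The ultrafilter was arbitrary, so it tends to zero. ∎

## VI. Discussion

For a full-rank supply, the sources of zero relative information content are those that can be made locally, one copy at a time. Block coding, interaction and a sublinear number of perfect ebits do not enlarge this set. For classical sources with a full-support supply, the algorithms of [13,14] therefore distinguish targets of zero cost from targets that are a prescribed distance away from all such targets.

The proof uses compactness and gives no explicit exponent $c$. It also gives no formula for $Q(\sigma|\rho)$ when the cost is positive. It would be useful to bound the cost in terms of the distance from $\sigma$ to $\mathcal S(\rho)$.

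We have not settled the case of a rank-deficient supply without shared randomness, because the pins in Sec. V B require full rank. With shared randomness, the remaining case is $\lambda(\rho)=1$. There the disc in (3) no longer has the actual supply in its interior, and we do not know whether the dichotomy persists.
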